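# CENTRAL LIMIT THEORY FOR MAPPINGS WITH MULTIVALUED PSEUDO-DERIVATIVES

Claude

*Autonomous unpublished manuscript*

## FOREWORD

A mapping that is Lipschitzian at a point carries asymptotically normal sample means to a limit law when its upper pseudo-derivative is almost surely single-valued. We ask whether a limit law, taken jointly with that of the sample mean, forces any derivative to exist. For sequences of independent summands it does not: there are mappings that obey a central limit theorem along every such sequence with asymptotically normal means, and whose limit is a random point of a multivalued pseudo-derivative. For triangular arrays it does. If a Borel mapping from a separable Banach space into $\mathbb R^n$ has a joint limit law along every Lindeberg array, degenerate Gaussian limits included, then it has a Hadamard directional derivative in measure, and the limit is given by the delta method. The proof of this converse uses the inverse theorem for the Gowers norms.

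## CONTENTS

1. Introduction
2. Oscillating Phases, Limit Laws with Random Derivatives
3. Equidistribution of Sets in Arithmetic Progressions
4. Lindeberg Arrays and the Converse Theorem

## 1. Introduction

Can a mapping obey a central limit theorem without having a derivative? Let $Z$ be a separable Banach space, let $f:Z\to\mathbb R^n$ be Borel with $f(0)=0$, and let $\mathbf z_N$ be the mean of $N$ independent random variables in $Z$. Suppose that

$$\sqrt N\,\mathbf z_N\xrightarrow[D]{}\mathfrak z, \tag{1.1}$$

where $\mathfrak z$ is centered Gaussian, possibly degenerate. We want to know what can be inferred about $f$ from the existence of a joint limit

$$\big(\sqrt N\,\mathbf z_N,\ \sqrt N f(\mathbf z_N)\big)\xrightarrow[D]{}(\mathfrak z,\mathfrak x). \tag{1.2}$$

Write $\Delta_t(h)=f(th)/t$. The *upper pseudo-derivative* $f^+(h)$ is the set of cluster points of $\Delta_t(h')$ as $t\downarrow0$ and $h'\to h$. King [**14**] proved that $\sqrt N f(\mathbf z_N)$ converges in distribution to $f^+(\mathfrak z)$ under two conditions. First, $f$ is *Lipschitzian at* $0$, that is, $|f(z)|\le\lambda\|z\|$ near $0$. Second, $f^+(\mathfrak z)$ is a.s. a single point. The same argument gives (1.2). The introduction of [**14**] also describes single-valuedness as a requirement for a limit to exist, but only sufficiency is proved there.

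A test case is the familiar function

$$f(z)=z\sin(1/z),\qquad f^+(h)=[-|h|,|h|]. \tag{1.3}$$

For normal samples the phase $1/\mathbf z_N$ spreads evenly around the circle, and

$$\mathfrak x=\mathfrak z\sin 2\pi\mathbf u, \tag{1.4}$$

with $\mathbf u$ uniform on $[0,1)$ and independent of $\mathfrak z$. One might expect some lattice or singular distribution to resonate with the oscillation and spoil (1.4). We shall see that no sequence of independent summands satisfying (1.1) does so. On the other hand, if the distribution of the summands may change with $N$, as in Lindeberg's theorem, then (1.2) can fail for this function.

Both statements are instances of general results.

*Sequences.* Prescribe a law $\nu_h$ on a fixed compact subset of $\mathbb R^n$ for each unit vector $h$, weakly continuously in $h$. Then there is one mapping $f$, Lipschitzian at $0$, for which (1.2) holds along every independent sequence satisfying (1.1), and for which $\mathfrak x/\|\mathfrak z\|$ has conditional law $\nu_{\mathfrak z/\|\mathfrak z\|}$ when $\mathfrak z\ne0$ (Theorem 2.5).

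*Arrays.* Suppose (1.2) holds for every Lindeberg array, whatever its Gaussian limit. Then there is a continuous, positively homogeneous selection $\varphi$ of $f^+$ such that

$$\sqrt N\,[f(\mathbf z_N)-\varphi(\mathbf z_N)]\to0\quad\text{in probability} \tag{1.5}$$

for all these arrays, and $\varphi$ is the Hadamard directional derivative of $f$ in the sense of convergence in measure (Theorem 4.6). This is the main result. It assumes no continuity or growth condition on $f$.

Section 2 treats sequences. The converse requires us to expose an arbitrary oscillation of $f$ by a random walk whose steps are small and independent, so that they cannot be steered toward a target. We use walks on lattices. This leads in Section 3 to a statement about integers: subsets of $\{1,\dots,M\}$ of limiting density strictly between $0$ and $1$ cannot be equidistributed, on every interval of length proportional to $M$, in all residue classes to all moduli $o(M)$. Section 4 deduces the converse. It also shows that convergence in measure cannot be improved to pointwise convergence, that the convergence in (1.2) has to be joint, and that no rate may be imposed in Lindeberg's condition.

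The delta theorems of King [**14**], [**15**], Shapiro [**18**], Dümbgen [**5**] and Fang and Santos [**7**] start from a directional derivative. Kasy [**13**] studies uniformity for differentiable mappings. Necessary conditions are known in other settings. Topsøe [**20**] characterized the mappings that preserve weak convergence of *all* sequences of measures with a given limit; there, mass can be placed wherever the mapping misbehaves. Van der Vaart [**21**] derived differentiability of a parameter from the existence of a regular estimator, also under a joint convergence assumption. Ferger [**8**] gives exact conditions for limit laws of convex minimizers on the line, where monotonicity is available. A logarithmic oscillation that destroys a limit law appears in Nakabayashi [**16**; Example VII.3]. We know of no earlier converse for general Borel mappings of sums of independent variables.

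For variables with densities, (1.4) belongs to Poincaré's method of arbitrary functions; see Engel [**6**]. We dispense with densities by Weyl differencing over independent blocks, a device used for polynomials of sums by Götze [**9**].

The result of Section 3 is related to the irregularity theorems of Roth [**17**] and of Granville and Soundararajan [**10**], and to Szemerédi's theorem [**19**]. The discrepancy guaranteed by Roth is a vanishing fraction of the residue class, and [**10**] concerns sequences with arithmetic structure. Szemerédi's progressions need not span a fixed fraction of the interval as their length grows. Our tools are the theorems of Green, Tao and Ziegler [**12**] and Green and Tao [**11**]. The idea of weighting progressions so that their terms remain evenly spread also comes from [**11**].

Throughout, $e(x)=e^{2\pi ix}$ and $\mathbb T=\mathbb R/\mathbb Z$. We use the extended continuous mapping theorem [**2**; Thm. 5.5]: if $X_N\to X$ in distribution, and if for almost every value $x$ of $X$ one has $G_N(x_N)\to G(x)$ whenever $x_N\to x$, then $G_N(X_N)\to G(X)$ in distribution. We also use two facts about a centered Gaussian variable in $Z$, found in Bogachev [**4**; Ch. 3]. Its support is a closed subspace. It can be represented as a series $\sum\xi_ie_i$, with $e_i\in Z$ and independent standard normal $\xi_i$, converging a.s. and in mean square.

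## 2. Oscillating Phases, Limit Laws with Random Derivatives

We first locate the problem. The limit always lies in the upper pseudo-derivative, and for a mapping that is Lipschitz on a whole neighborhood the converse is elementary.

**Proposition 2.1.** *Suppose (1.1) and (1.2) hold. Then $\mathfrak x\in f^+(\mathfrak z)$ a.s. If $f$ is Lipschitz on a neighborhood of $0$, then $f^+$ is single-valued on the support of $\mathfrak z$.*

**Proof.** The graph of $f^+$ is the intersection over $\delta>0$ of the closed sets $\operatorname{cl}\bigcup_{t<\delta}\operatorname{gph}\Delta_t$. Each of these contains the left side of (1.2) for large $N$, so the Portmanteau theorem gives the first assertion.

In the Lipschitz case, every sequence $t_j\downarrow0$ has a subsequence along which $\Delta_{t_j}$ converges pointwise to a Lipschitz mapping $\psi$, by separability. Every element of $f^+(h)$ is the value $\psi(h)$ of such a limit. Put $N_j=\lfloor t_j^{-2}\rfloor$. Since $t_j\sqrt{N_j}\to1$, we have $\Delta_{1/\sqrt{N_j}}(h_j)\to\psi(h)$ whenever $h_j\to h$. Hence $(\mathfrak z,\psi(\mathfrak z))$ has the law of $(\mathfrak z,\mathfrak x)$, and this determines $\psi$ on the support of $\mathfrak z$. □

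A mapping that is Lipschitzian only at the point, as in [**14**], may oscillate more and more rapidly on approaching it. We shall allow oscillation at any of the following speeds.

**Definition 2.2.** A Borel function $\theta:Z\to\mathbb R$ is a *phase for* $\mathfrak z$ if it is of class $C^k$, for some $k\ge1$, on an open cone $U$ with $P\{\mathfrak z\in U\}=1$, and if there are numbers $r(t)>0$ and bounded $k$-linear forms $B(h)$ such that

(i) $r(t)\to\infty$ and $t^kr(t)\to0$ as $t\downarrow0$;

(ii) $t^kD^k\theta(th')/r(t)\to B(h)$ in norm as $t\downarrow0$ and $h'\to h\in U$;

(iii) $B(\mathfrak z)[\mathfrak z,\dots,\mathfrak z]\ne0$ a.s.

For example, let $\theta$ be smooth, nonvanishing and positively homogeneous of degree $-\beta<0$ on such a cone. Take $k>\beta$, $r(t)=t^{-\beta}$ and $B=D^k\theta$. Euler's identity gives (iii), so $\theta$ is a phase. On the line, for $\varepsilon>0$ and nondegenerate $\mathfrak z$, the function

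$$\theta(z)=\big(\log(2+1/|z|)\big)^{1+\varepsilon} \tag{2.1}$$

is a phase with $k=1$ and $r(t)=(\log 1/t)^\varepsilon$. The value assigned to $\theta(0)$ is immaterial.

**Theorem 2.3.** *Let $\mathbf y_1,\mathbf y_2,\dots$ be independent random variables in $Z$ whose means $\mathbf z_N=N^{-1}\sum_{i\le N}\mathbf y_i$ satisfy (1.1), and let $\theta$ be a phase for $\mathfrak z$. Then*

$$\big(\sqrt N\,\mathbf z_N,\ \theta(\mathbf z_N)\bmod1\big)\xrightarrow[D]{}(\mathfrak z,\mathbf u),$$

*where $\mathbf u$ is uniform on $\mathbb T$ and independent of $\mathfrak z$.*

**Proof.** The pairs are tight, and nonzero integer multiples of a phase are phases. It therefore suffices to show that

$$I_N=E\big[w(\sqrt N\mathbf z_N)\,e(\theta(\mathbf z_N))\big]\to0$$

for every Lipschitz function $w$ with $|w|\le1$.

Fix $T>0$, and put

$$t=N^{-1/2},\qquad m=\big\lceil N(T/r(t))^{2/k}\big\rceil,\qquad\rho=\sqrt{m/N}.$$

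By (i), $m\to\infty$, $\rho\to0$ and $\rho^kr(t)\to T$. Split off $k$ blocks of length $m$:

$$\sqrt N\mathbf z_N=R+\rho(Y_1+\dots+Y_k),\qquad Y_l=m^{-1/2}\sum_{(l-1)m<i\le lm}\mathbf y_i .$$

The variables $R,Y_1,\dots,Y_k$ are independent. Each $Y_l$ is the difference of two normalized partial sums, which converge in distribution to $\sqrt l\,\mathfrak z$ and $\sqrt{l-1}\,\mathfrak z$. Thus $Y_l$ is tight, and its characteristic functional is the quotient of theirs. It follows that $Y_l\to\mathfrak z$, and then that $R\to\mathfrak z$, in distribution.

Replacing $w(\sqrt N\mathbf z_N)$ by $w(R)$ changes $I_N$ by $o(1)$. Let $Y_l^0,Y_l^1$ be copies of $Y_l$, all independent of each other and of $R$. Condition on $R$ and apply the Cauchy–Schwarz inequality once for each block. This gives

$$\big|E[w(R)e(\theta(\mathbf z_N))]\big|^{2^k}\le E\,e(D_N), \tag{2.2}$$

where

$$D_N=\sum_{\omega\in\{0,1\}^k}(-1)^{k-|\omega|}\,\theta\Big(t\big(R+\rho\textstyle\sum_lY_l^{\omega_l}\big)\Big).$$

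With probability tending to one the parallelepiped with these vertices lies in $U$, and then

$$D_N=\rho^kt^k\int_{[0,1]^k}D^k\theta\Big(t\big(R+\rho\textstyle\sum_l((1-s_l)Y_l^0+s_lY_l^1)\big)\Big)\big[Y_1^1-Y_1^0,\dots,Y_k^1-Y_k^0\big]\,ds .$$

By (ii), $D_N$ converges in distribution to $T\,B(\mathfrak z)[\eta_1,\dots,\eta_k]$, where the $\eta_l$ are independent copies of $\sqrt2\,\mathfrak z$, independent of $\mathfrak z$.

Let $H$ be the support of $\mathfrak z$. By (iii), $B(\mathfrak z)$ is a.s. a nonzero form on $H^k$. A continuous linear functional that is nonzero on $H$ has a nondegenerate normal law at $\eta_l$. Inserting the $\eta_l$ one at a time, we find that $B(\mathfrak z)[\eta_1,\dots,\eta_{k-1},\cdot\,]$ is a.s. nonzero on $H$. So, given $\mathfrak z,\eta_1,\dots,\eta_{k-1}$, the variable $B(\mathfrak z)[\eta_1,\dots,\eta_k]$ is centered normal with a variance $\sigma^2>0$. Now (2.2) yields

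$$\limsup_{N\to\infty}|I_N|^{2^k}\le E\exp(-2\pi^2T^2\sigma^2).$$

Let $T\to\infty$. □

**Corollary 2.4.** *In the setting of Theorem 2.3, suppose that*

$$f(z)=\Phi(z,\theta(z)\bmod1)+o(\|z\|),$$

*where $\Phi:Z\times\mathbb T\to\mathbb R^n$ is Borel, positively homogeneous in its first argument, and a.s. continuous at $(\mathfrak z,\mathbf u)$. Then (1.2) holds with $\mathfrak x=\Phi(\mathfrak z,\mathbf u)$.* □

This proves (1.4) for all independent sequences satisfying (1.1), the case $\mathfrak z=0$ being trivial. The phase (2.1) gives the same limit for $z\sin2\pi\theta(z)$, whose derivative is only $O((\log1/|z|)^\varepsilon)$. So the second assertion of Proposition 2.1 already fails for mappings that are very nearly Lipschitz.

The randomness in the limit can be prescribed.

**Theorem 2.5.** *Let $C\subset\mathbb R^n$ be compact, and let $h\mapsto\nu_h$ be a weakly continuous mapping from the unit sphere of $Z$ to the probability measures on $C$. There is a Borel mapping $f$, Lipschitzian at $0$, for which (1.2) holds along every sequence of independent summands satisfying (1.1). If $\mathfrak z$ is not identically zero, the conditional law of $\mathfrak x/\|\mathfrak z\|$ given $\mathfrak z$ is $\nu_{\mathfrak z/\|\mathfrak z\|}$.*

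**Proof.** Choose functionals $\ell_i$ of norm one that separate the points of $Z$, and put $\theta(z)=1/\sum_i2^{-i}\ell_i(z)^2$ for $z\neq0$. This function is smooth, positive and homogeneous of degree $-2$. It is therefore a phase for every nonzero $\mathfrak z$.

Next we represent all laws on $C$ at once, following Blackwell and Dubins [**3**]. For each $p$ take a finite continuous partition of unity $\{\chi_{p,i}\}_i$ on $C$ with supports of diameter at most $1/p$. For a word $I=(i_1,\dots,i_p)$ put $\chi_I=\chi_{1,i_1}\cdots\chi_{p,i_p}$. Given $\nu$, divide $[0,1)$ into half-open intervals of lengths $\int\chi_I\,d\nu$, in lexicographic order. These partitions are nested as $p$ increases. The words whose intervals contain a given $u$ determine nested nonempty compact sets $\operatorname{supp}\chi_I$. Let $Q(\nu,u)$ be their common point.

The mapping $Q$ is Borel. For continuous $\psi$, the integral $\int_0^1\psi(Q(\nu,u))\,du$ differs from $\sum_I\int\chi_I\psi\,d\nu=\int\psi\,d\nu$ by at most the modulus of continuity of $\psi$ at $1/p$. Hence $Q(\nu,\mathbf u)$ has law $\nu$. The endpoints of the intervals depend continuously on $\nu$, so $Q$ is continuous at $(\nu,u)$ unless $u$ is one of the countably many endpoints for $\nu$.

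Put $\Phi(z,u)=\|z\|\,Q(\nu_{z/\|z\|},u)$, with $\Phi(0,u)=0$, and $f(z)=\Phi(z,\theta(z)\bmod1)$. Corollary 2.4 applies when $\mathfrak z$ is nonzero. When $\mathfrak z=0$, the bound $|f(z)|\le\lambda\|z\|$ gives (1.2) with $\mathfrak x=0$. □

The proof of Theorem 2.3 used the fact that the summands form a single sequence only to show that the short blocks $Y_l$ converge to $\mathfrak z$. It applies equally to any triangular array with that property. One example is an array in $\mathbb R^d$ with centered i.i.d. rows, convergent covariances and uniformly integrable squares. Lindeberg's condition alone gives no such control of short blocks.

## 3. Equidistribution of Sets in Arithmetic Progressions

This section contains the combinatorial part of the converse. Let $M_j\to\infty$ be integers and write $[M]=\{1,\dots,M\}$. Functions on $[M]$ are extended by zero to $\mathbb Z$.

**Definition 3.1.** A sequence of functions $u_j:[M_j]\to[-1,1]$ is *balanced* if

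$$\frac{d_j}{M_j}\sum_{\substack{y\equiv x_j\ (\mathrm{mod}\ d_j)\\ y/M_j\in I}}u_j(y)\to0$$

for every interval $I\subset[0,1]$, all positive integers $d_j=o(M_j)$ and all integers $x_j$.

Subsequences of a balanced sequence are balanced. So is $u_j(y)w(y/M_j)$, when $|w|\le1$ and $w$ is a step function or is continuous. Moreover, for each $\varepsilon>0$ there is $\delta\in(0,1)$ such that, for all large $j$,

$$\Big|\sum_{y\equiv x\ (\mathrm{mod}\ d)}u_j(y)\Big|\le\varepsilon\,\frac{M_j}d\qquad\text{for all }x\text{ and all }1\le d\le\delta M_j. \tag{3.1}$$

Otherwise, violations for $\delta=1/2,1/3,\dots$ at increasing indices $j$ would contradict the definition.

**Theorem 3.2.** *Let $A_j\subset[M_j]$ and $\alpha\in[0,1]$. If the functions $1_{A_j}-\alpha$ on $[M_j]$ form a balanced sequence, then $\alpha=0$ or $\alpha=1$.*

We shall show that a balanced sequence is uniform in the sense of Gowers, to every order. A uniform set contains every finite pattern that a random set does, and among these patterns are residue classes that violate (3.1).

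We begin with the results to be quoted. For real $u$, the Gowers norm $\|u\|_{U^s[M]}$ is the $2^s$-th root of the average of $\prod_{\omega\in\{0,1\}^s}u(x+\omega\cdot h)$ over all parallelepipeds with vertices in $[M]$. A *filtered nilmanifold* is a compact quotient $X=G/\Gamma$ of a connected, simply connected nilpotent Lie group by a lattice, with a rational filtration $G=G_{(1)}\supset G_{(2)}\supset\cdots$ and an adapted Mal'cev basis. We write $\mathfrak g_p$ for the Lie algebra of $G_{(p)}$ and $m_X$ for the Haar probability measure. A *nilsequence* is a function $F(g(y)\Gamma)$, with $F$ Lipschitz and $g:\mathbb Z\to G$ a polynomial sequence.

*Degree*, *complexity* and *$(L,M)$-irrationality* are as in Green and Tao [**11**]. There are finitely many filtered nilmanifolds of bounded complexity, up to isomorphism, and irrationality becomes stronger as $L$ increases. We call $\{g_j\}$ *irrational* if $g_j$ is $(L_j,M_j)$-irrational for some $L_j\to\infty$. Beyond this, only the following four facts are needed.

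**(A)** *Inverse theorem* ([**12**]; [**11**; Thm. 2.1]). If $|u|\le1$ and $\|u\|_{U^{s+1}[M]}\ge c>0$, then $|M^{-1}\sum_yu(y)\phi(y)|\ge c'$ for a nilsequence $\phi$ of degree at most $s$ and complexity at most $C$. Here $c'>0$ and $C$ depend only on $s$ and $c$. One may take $0\le\phi\le1$.

**(B)** *Irrational representation* ([**11**; §2, Prop. 2.8]). Let $s$, $C$ and an increasing function $\mathcal F$ with $\mathcal F(x)\ge x$ be given. There is $C'$ such that, for every $M$, each such $\phi$ can be written on $[M]$ as

$$\phi(y)=F(g(y)\Gamma,\ y\bmod q,\ y/M). \tag{3.2}$$

Here the complexity of the nilmanifold, the integer $q$ and the Lipschitz norm of $F$ are at most some $C''\le C'$, and $g$ is $(\mathcal F(C''),M)$-irrational.

**(C)** *Counting lemma* ([**11**; Thm. 1.11]). Let $\Psi=(\psi_1,\dots,\psi_K)$ be integer linear forms on $\mathbb Z^D$ that take the value $(1,\dots,1)$ at some point. Let $\Psi^{[p]}\subset\mathbb R^K$ be the span of the vectors $(\psi_i(\mathbf n)^p)_i$. Let $G^\Psi\subset G^K$ be the connected group with Lie algebra $\sum_p\mathfrak g_p\otimes\Psi^{[p]}$, and let $m^\Psi$ be the Haar probability measure of the compact orbit $G^\Psi\Gamma^K\subset X^K$. If $\{g_j\}$ is irrational, then

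$$M_j^{-D}\sum_{\mathbf n\in\Lambda\cap M_jP}W\big((g_j(\psi_i(\mathbf n))\Gamma)_i\big)\to\frac{\operatorname{vol}P}{q^D}\int W\,dm^\Psi$$

for every convex $P\subset[-1,1]^D$, every coset $\Lambda$ of $q\mathbb Z^D$ and every continuous $W$ on $X^K$.

The lemma is stated for Lipschitz $W$ and extends by uniform approximation. Our condition on $\Psi$ implies the flag condition required in its corrected form; see Altman [**1**; §1 and Thm. A.2].

**(D)** *Generalized von Neumann inequality* ([**11**; §4]). Let $K\ge3$, and let $v_{j,0},\dots,v_{j,K-1}$ be functions on $[M_j]$ bounded by $1$. If $\|v_{j,i}\|_{U^{K-1}[M_j]}\to0$ for some $i$, then $\sum_{x,d}\prod_iv_{j,i}(x+id)=o(M_j^2)$.

We combine the first two facts as follows.

**Proposition 3.3.** *Let $u_j:[M_j]\to[-1,1]$, and suppose $\|u_j\|_{U^{s+1}[M_j]}\not\to0$ for some $s\ge1$. Along a subsequence there are a fixed filtered nilmanifold $X$, an irrational $\{g_j\}$, a class $r\bmod q$, and continuous functions $F:X\to[-1,1]$ and $w:[0,1]\to[-1,1]$ such that*

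$$J_j=\frac1{M_j}\sum_{y\equiv r\ (\mathrm{mod}\ q)}u_j(y)\,w(y/M_j)\,F(g_j(y)\Gamma)\not\to0. \tag{3.3}$$

**Proof.** Along a subsequence, (A) supplies nilsequences $\phi_j$ of bounded complexity that correlate with $u_j$. We claim there is an integer $C_1$ such that, for every $L$, infinitely many $\phi_j$ have an $(L,M_j)$-irrational representation (3.2) with bounds at most $C_1$. If not, each $C_1$ has a value $L(C_1)$ for which only finitely many do. Apply (B) with $\mathcal F(x)\ge L(\lceil x\rceil)$. Every $j$ then lies in one of finitely many finite sets, which is absurd.

Pass to a subsequence on which $L\to\infty$ and the nilmanifold and $q$ are fixed. By the Arzelà–Ascoli theorem we may assume that the functions in (3.2) converge uniformly on $X\times\mathbb Z/q\mathbb Z\times[0,1]$. Approximate the real part of their limit by a finite sum of products of functions of the three variables. One of the products gives (3.3). □

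Fix $X$, an irrational $\{g_j\}$ and an integer $K\ge2$. Let $m_K$ be the measure $m^\Psi$ for the forms $x+id$, $0\le i<K$, and put

$$\mathbf g_j(x,d)=\big(g_j(x+id)\Gamma\big)_{0\le i<K}\in X^K.$$

The measure $m_K$ is invariant under the diagonal action of $G$, so each of its marginals is $m_X$. For a continuous real function $W$ on $X^K$, let $W_l$ be its conditional expectation under $m_K$ given the $l$-th coordinate.

**Proposition 3.4.** *The function $W_l$ has a continuous version on $X$. For every convex $P\subset[-1,1]^2$, every coset $\Lambda$ of $q\mathbb Z^2$ and all functions $b_j:\mathbb Z\to[-1,1]$,*

$$\sum_{(y,d)\in\Lambda\cap M_jP}b_j(y)\big[W(\mathbf g_j(y-ld,d))-W_l(g_j(y)\Gamma)\big]=o(M_j^2). \tag{3.4}$$

**Proof.** For the forms $y+(i-l)d$, the space $\Psi^{[p]}$ consists of the polynomials in $i$ of degree at most $p$. It is the direct sum of the constants and the space $V_p$ of those polynomials that vanish at $l$. Hence $G^\Psi$ is the semidirect product of the diagonal copy of $G$ and the kernel $H$ of the $l$-th projection, whose Lie algebra is $\sum_p\mathfrak g_p\otimes V_p$. The lattice $G^\Psi\cap\Gamma^K$ splits in the same way. If $m_H$ is the Haar probability measure of the compact orbit $H\Gamma^K$, then

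$$m_K=\int_Xa_*m_H\;dm_X(a\Gamma),$$

because the right side is invariant under both factors. Thus $W_l(a\Gamma)=\int W(a\zeta)\,dm_H(\zeta)$, which is continuous.

Now consider the $2K$ forms $y+(i-l)d$ and $y+(i-l)d'$ in three variables. Expanding their $p$-th powers in monomials shows that the corresponding space is the sum of the constants and $V_p\times V_p$. Their group is therefore the semidirect product of the diagonal and $H\times H$, and their measure is

$$m'=\int_X(a_*m_H)\otimes(a_*m_H)\;dm_X(a\Gamma).$$

Put $\widetilde W(\zeta)=W(\zeta)-W_l(\zeta_l)$. It has integral zero against each $a_*m_H$, so $\int\widetilde W\otimes\widetilde W\,dm'=0$.

By the Cauchy–Schwarz inequality in $y$, the square of the left side of (3.4) is at most

$$(2M_j+1)\sum_{y,d,d'}\widetilde W(\mathbf g_j(y-ld,d))\,\widetilde W(\mathbf g_j(y-ld',d')),$$

where both $(y,d)$ and $(y,d')$ lie in $\Lambda\cap M_jP$. These conditions describe a coset of $q\mathbb Z^3$ within the dilate of a fixed convex set. By (C), the sum is $o(M_j^3)$. □

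Next we construct a weight that selects the progressions on which a given nilsequence is almost constant, while hardly changing the distribution of any one term.

**Proposition 3.5.** *Let $F$ be continuous on $X$ and let $\varepsilon>0$. There is a continuous $W\ge0$ on $X^K$ with $\int W\,dm_K=1$ such that, for every $l$,*

*(i) $|F(\zeta_l)-F(\zeta_0)|\le\varepsilon$ whenever $W(\zeta)>0$; and*

*(ii) $\int|W_l-1|\,dm_X\le\varepsilon$.*

**Proof.** Choose a continuous, compactly supported $\kappa\ge0$ on $G$ with $\sum_{\gamma\in\Gamma}\kappa(a\gamma)=1$ for all $a$. Normalize Haar measure so that $\kappa$ is a probability density. Its image in $X$ is then $m_X$. Choose a neighborhood $O$ of the identity so small that, for $h\in O$,

$$\sup_{a\in\operatorname{supp}\kappa}|F(ah\Gamma)-F(a\Gamma)|\le\varepsilon/2,\qquad\int|\kappa(ah^{-1})-\kappa(a)|\,da\le\varepsilon.$$

The identity coset lies in the support of $m_K$. So there is a continuous $W^0\ge0$ supported in $(O\Gamma)^K$ with $\int W^0dm_K=1$. Put

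$$W(\zeta)=\int\kappa(a)\,W^0(a^{-1}\zeta)\,da .$$

Property (i) follows from the first condition on $O$.

By diagonal invariance, $Wm_K$ is the law of $a\zeta$, where $a$ has density $\kappa$ and $\zeta$ is independent with law $W^0m_K$. Its $l$-th marginal is $W_lm_X$. Given $\zeta_l=h\Gamma$ with $h\in O$, the element $ah$ has density $\kappa(\cdot\,h^{-1})$, since $G$ is unimodular. The second condition on $O$ now gives (ii). □

**Proposition 3.6.** *If $\{u_j\}$ is balanced, then $\|u_j\|_{U^{s+1}[M_j]}\to0$ for every $s\ge1$.*

**Proof.** Suppose not, and take the objects given by Proposition 3.3. We drop the index $j$. The functions $v(y)=u(y)w(y/M)$ are balanced. Fix $\varepsilon>0$, take $\delta$ from (3.1) for $v$, and put $K=\lceil2/\delta\rceil\le3/\delta$. Let $W$ be given by Proposition 3.5.

Let $\mathcal D$ be the set of multiples of $q$ in $[\delta M/2,\delta M]$. Let $\mathcal P$ be the set of pairs $(x,d)$ with $d\in\mathcal D$, $0<x\le d$ and $x\equiv r\pmod q$. We estimate in two ways the quantity

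$$T=\frac1{M|\mathcal D|}\sum_{(x,d)\in\mathcal P}W(\mathbf g(x,d))\sum_{l=0}^{K-1}v(x+ld)\,F(g(x+ld)\Gamma).$$

Since $Kd\ge M$, the points $x+ld$ include every member of the class $x\bmod d$ in $[M]$. When $W(\mathbf g(x,d))>0$, property (i) and (3.1) bound the inner sum in absolute value by

$$\varepsilon M/d+K\varepsilon\le5\varepsilon/\delta .$$

By (C), the average of $W(\mathbf g(x,d))$ over $\mathcal P$ tends to $1$. Also $|\mathcal P|\le\delta M|\mathcal D|$. Hence

$$\limsup|T|\le5\varepsilon. \tag{3.5}$$

For the second estimate, substitute $y=x+ld$ in the $l$-th term. As $v$ vanishes off $[M]$, that term becomes a sum over the points $(y,d)\in MP_l$ of the coset $(r,0)+q\mathbb Z^2$, where

$$P_l=\{(\sigma,\tau)\in(0,1]\times[\delta/2,\delta]:\ l\tau<\sigma\le(l+1)\tau\}.$$

These $K$ convex sets partition the rectangle $(0,1]\times[\delta/2,\delta]$. Since $M|\mathcal D|$ is of order $M^2$, Proposition 3.4 allows us to replace the weight in the $l$-th term by $W_l(g(y)\Gamma)$, with total error $o(1)$.

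Next replace each $W_l$ by $1$. By (C) and property (ii), the error in the $l$-th sum is at most $\varepsilon$ times its number of terms, plus $o(M^2)$. There are at most $M|\mathcal D|$ terms altogether, so $T$ changes by at most $\varepsilon+o(1)$.

What remains is exactly the sum $J$ in (3.3). Together with (3.5) this gives $\limsup|J|\le6\varepsilon$. Since $\varepsilon$ was arbitrary, we have contradicted (3.3). □

**Proof of Theorem 3.2.** Suppose $0<\alpha<1$, and again drop $j$. Apply (3.1) to the restriction of $1_A-\alpha$ to $[1,M/2]$, with $\varepsilon=(1-\alpha)/8$, and fix an integer $K\ge\max(4,1/\delta)$. A class of modulus $d\le M/K$ has at least $M/(2d)-1\ge M/(4d)$ members in $[1,M/2]$. So, for large $j$, no such class has all these members in $A$.

Now count the pairs $(x,d)$ for which

$$0<x\le\frac M{4K},\qquad\frac{3M}{4K}<x+d\le\frac MK,\qquad x+ld\in A\quad(0\le l<K).$$

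The inequalities imply $x<d$ and $M/(2K)<d<M/K$. Thus the $K$ points lie in $[M]$ and include all members of their class in $[1,M/2]$. The count must therefore be zero for large $j$.

On the other hand, the inequalities can be absorbed into the indicator functions for $l=0$ and $l=1$. By Proposition 3.6 and (D), each factor $1_A(x+ld)$ with $l\ge2$ can then be replaced by $\alpha$, with error $o(M^2)$. The set $A$ has limiting density $\alpha$ in each of the two intervals, so the count is

$$\alpha^K\Big(\frac M{4K}\Big)^2+o(M^2).$$

This is positive for large $j$, a contradiction. □

## 4. Lindeberg Arrays and the Converse Theorem

We return to a Borel mapping $f:Z\to\mathbb R^n$ with $f(0)=0$. The distribution of the summands may now depend on the sample size.

**Definition 4.1.** A *Lindeberg array* consists, for each $N$, of centered i.i.d. random variables $\mathbf y_{N1},\dots,\mathbf y_{NN}$ in $Z$, such that the row means $\mathbf z_N$ satisfy (1.1) for some centered Gaussian $\mathfrak z$, and

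$$E\big[\|\mathbf y_{N1}\|^2;\ \|\mathbf y_{N1}\|>\varepsilon\sqrt N\big]\to0\qquad\text{for all }\varepsilon>0.$$

In a *partial* array the rows are given only for an infinite set of $N$. We say $f$ is *universal* if (1.2) holds for every Lindeberg array, with a limit that may depend on the array.

In fact it cannot depend on very much.

**Proposition 4.2.** *If $f$ is universal, then (1.2) holds along every partial array, and the law of $(\mathfrak z,\mathfrak x)$ depends only on the law of $\mathfrak z$.*

**Proof.** Rows of independent copies of $\mathfrak z$ form a Lindeberg array. Let $\pi$ be its limit law in (1.2). Given a partial array with limit $\mathfrak z$, every infinite set of its indices contains an infinite subset with infinite complement in $\mathbb N$. Keep the rows in that subset and use the Gaussian rows elsewhere. The resulting array has a limit in (1.2), which must be $\pi$. So every subsequence of the partial array has a further subsequence with limit $\pi$. □

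The link with Section 3 is that a row sum can be confined to a prescribed lattice. Let $\xi$ denote a standard normal variable and $\gamma$ its density.

**Proposition 4.3.** *Let $N_j\uparrow\infty$, $a_j\to0$, $N_ja_j^2\ge2$ and $0\le b_j<a_j$. There is a real partial array with limit $\xi$ whose normalized sums $S_j=\sqrt{N_j}\,\mathbf z_{N_j}$ lie in $b_j+a_j\mathbb Z$ for large $j$ and satisfy*

$$\sup_{s\in b_j+a_j\mathbb Z}\big|a_j^{-1}P\{S_j=s\}-\gamma(s)\big|\to0. \tag{4.1}$$

**Proof.** Drop $j$ and assume $a\le1/2$. Put $p=1/(Na^2)\le1/2$. Let $\eta$ take values in $\{-1,0,1\}$, with $E\eta^2=p$ and $E\eta=-pab$. Let the row consist of independent copies of

$$\mathbf y=b/\sqrt N+a\sqrt N\,\eta .$$

Then $E\mathbf y=0$, $E\mathbf y^2=1-b^2/N$ and $|\mathbf y|/\sqrt N\le a+b/N\to0$. By Lindeberg's theorem, $S=b+a\sum_i\eta_i$ converges in distribution to $\xi$.

The characteristic function of $\eta$ satisfies

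$$|Ee^{ix\eta}|^2=(1-p(1-\cos x))^2+p^2a^2b^2\sin^2x\le1-\tfrac p2(1-\cos x).$$

Hence $|Ee^{i\tau S}|\le\exp(-\tau^2/(2\pi^2))$ for $|\tau|\le\pi/a$. For $s$ in the lattice,

$$a^{-1}P\{S=s\}=\frac1{2\pi}\int_{-\pi/a}^{\pi/a}e^{-i\tau s}\,Ee^{i\tau S}\,d\tau,$$

and (4.1) follows by dominated convergence. □

**Definition 4.4.** The vector $\varphi(h)$ is the *Hadamard directional derivative in measure* of $f$ at $0$ in the direction $h$ if, as $t\downarrow0$ and $h'\to h$, the function

$$s\mapsto\Delta_{st}(h')=\frac{f(sth')}{st}$$

converges to the constant $\varphi(h)$ in Lebesgue measure on every compact subinterval of $(0,\infty)$.

**Proposition 4.5.** *A universal mapping has a Hadamard directional derivative in measure at $0$ in every direction.*

**Proof.** Let $h\ne0$, and let $(\xi h,\mathfrak x)$ be the limit that Proposition 4.2 associates with $\mathfrak z=\xi h$. For $s>0$ let $\nu_s$ be the conditional law of $\mathfrak x/\xi$ given $\xi=s$.

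Take a real partial array with normalized sums $S_j\to\xi$, multiply it by $h$, and put $t_j=N_j^{-1/2}$. Then $(S_j,\Delta_{t_j}(S_jh))\to(\xi,\mathfrak x)$ in distribution. Let $\psi$ be bounded and continuous on $\mathbb R^n$, and let $w$ be continuous with compact support in $(0,\infty)$. Since $\Delta_t(sh)/s=\Delta_{st}(h)$ for $s>0$, we obtain

$$E\Big[\frac{w(S_j)}{\gamma(S_j)}\,\psi\big(\Delta_{S_jt_j}(h)\big)\Big]\to\int w(s)\,\nu_s(\psi)\,ds, \tag{4.2}$$

where $\nu_s(\psi)=\int\psi\,d\nu_s$.

We first show that $\nu_s$ does not depend on $s$. For Gaussian rows, (4.2) says that

$$\int w(s)\,\psi(\Delta_{st}(h))\,ds\to\int w(s)\,\nu_s(\psi)\,ds \tag{4.3}$$

along $t=N^{-1/2}$. Replacing $t$ by $ct$ on the left is the same as replacing $w$ by $c^{-1}w(\cdot/c)$. Letting $c\to1$, we see that (4.3) holds as $t\downarrow0$ through all real values. Keeping $c$ fixed then gives $\nu_{cs}(\psi)=\nu_s(\psi)$ for almost every $s$. By Fubini's theorem, applied to a countable determining family of functions $\psi$, there is a probability measure $\nu$ with $\nu_s=\nu$ for almost every $s>0$.

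Next we show that $\nu$ is a point mass. If it is not, there is a Borel set $B$ with $\nu(\partial B)=0$ and $0<\alpha=\nu(B)<1$. Put $M_j=j$, $N_j=2j^2$ and

$$A_j=\{y\in[M_j]:\ \Delta_{(1+y/M_j)t_j}(h)\in B\}.$$

Let positive integers $d_j=o(M_j)$ and integers $x_j$ be given. The points $1+y/M_j$, with $y\in\mathbb Z$ and $y\equiv x_j\pmod{d_j}$, form a lattice $b_j+a_j\mathbb Z$. Its spacing $a_j=d_j/M_j$ tends to zero, and $N_ja_j^2\ge2$. Using the array of Proposition 4.3 in (4.2), we get

$$a_j\sum_{s\in b_j+a_j\mathbb Z}w(s)\,\psi(\Delta_{st_j}(h))\to\nu(\psi)\int w(s)\,ds .$$

By approximation this remains true when $w$ is the indicator of a subinterval of $[1,2]$. By the Portmanteau theorem it then holds for $\psi=1_B$ too. So $1_{A_j}-\alpha$ is balanced, contrary to Theorem 3.2.

Let $\varphi(h)$ be the point that carries $\nu$. Thus $\mathfrak x=\xi\varphi(h)$ a.s. on $\{\xi>0\}$. For $h=0$ the zero array shows that $\mathfrak x=0$, and we put $\varphi(0)=0$.

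Finally let $h$ be arbitrary, $t_j\downarrow0$ and $h_j\to h$. It suffices to obtain convergence along a subsequence, so we may assume that $N_j=\lfloor t_j^{-2}\rfloor$ is strictly increasing. Rows of independent copies of $\xi h_j$ form a partial array with limit $\xi h$. Proposition 4.2 gives

$$\big(\xi,\ \Delta_{1/\sqrt{N_j}}(\xi h_j)\big)\xrightarrow[D]{}(\xi,\mathfrak x).$$

Indeed, for $h\ne0$ the first coordinate is recovered by a functional equal to $1$ at $h$, and for $h=0$ the limit $\mathfrak x$ is constant. Hence $\Delta_{1/\sqrt{N_j}}(\xi h_j)-\xi\varphi(h)\to0$ in probability on $\{\xi>0\}$. This is the required convergence in measure at the scales $N_j^{-1/2}$. Since $t_j\sqrt{N_j}\to1$, a change of variable transfers it to the scales $t_j$. □

We can now prove the converse in full.

**Theorem 4.6.** *Let $Z$ be a separable Banach space and let $f:Z\to\mathbb R^n$ be Borel with $f(0)=0$. The following are equivalent:*

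*(i) the joint limit (1.2) exists for every Lindeberg array;*

*(ii) there is a continuous, positively homogeneous $\varphi:Z\to\mathbb R^n$ such that, for every Lindeberg array,*

$$\sqrt N\,[f(\mathbf z_N)-\varphi(\mathbf z_N)]\to0\quad\textit{in probability.}$$

*In that case $\varphi$ is the Hadamard directional derivative in measure of $f$ at $0$, one has $\varphi(h)\in f^+(h)$ for every $h$, and $\mathfrak x=\varphi(\mathfrak z)$ a.s.*

**Proof.** The continuous mapping theorem shows that (ii) implies (i), with $\mathfrak x=\varphi(\mathfrak z)$. The limits $\mathfrak z=\xi h$ show that $\varphi$ in (ii) is unique.

Assume (i), and let $\varphi$ be the derivative given by Proposition 4.5. It is positively homogeneous because $\Delta_{st}(ch)=c\Delta_{sct}(h)$. Convergence in measure provides numbers $\tau_j\to0$, $\tau_j>0$, with $\Delta_{\tau_j}(h)\to\varphi(h)$. Hence $\varphi(h)\in f^+(h)$.

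To prove continuity, let $h_j\to h$. Choose $t_j\downarrow0$ so that $|\Delta_{st_j}(h_j)-\varphi(h_j)|<1/j$ on a subset of $[1,2]$ of measure at least $1/2$. Since $\Delta_{st_j}(h_j)\to\varphi(h)$ in measure, it follows that $\varphi(h_j)\to\varphi(h)$.

It remains to identify the limit for each $\mathfrak z$. Suppose first that $\mathfrak z$ is nonzero and has finite-dimensional support. In polar coordinates $\mathfrak z=R\Theta$, where $R>0$ has a density and is independent of $\Theta$. Conditioning on $\Theta$, we find that as $t\downarrow0$

$$\Delta_t(\mathfrak z)=R\,\Delta_{Rt}(\Theta)\to R\,\varphi(\Theta)=\varphi(\mathfrak z)\quad\text{in probability.} \tag{4.4}$$

The same convergence is trivial for $\mathfrak z=0$.

For general $\mathfrak z$, let $\mathfrak z^{(p)}$ be the partial sums of its Gaussian series. By (4.4) we can let $p_N\to\infty$ so slowly that

$$\Delta_{1/\sqrt N}(\mathfrak z^{(p_N)})-\varphi(\mathfrak z^{(p_N)})\to0\quad\text{in probability.}$$

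Let row $N$ consist of independent copies of $\mathfrak z^{(p_N)}$. Its normalized sum has the law of $\mathfrak z^{(p_N)}$, and mean square convergence of the series gives Lindeberg's condition. For this array the limit in (1.2) is $(\mathfrak z,\varphi(\mathfrak z))$. By Proposition 4.2 the same is true for every Lindeberg array with limit $\mathfrak z$. Applying the continuous mapping $(h,x)\mapsto x-\varphi(h)$ gives (ii). □

**Corollary 4.7.** *The function (1.3) satisfies (1.2) along every independent sequence satisfying (1.1), but fails to do so along some Lindeberg array. The same is true of the mapping of Theorem 2.5 whenever some $\nu_h$ is not a point mass.*

**Proof.** For i.i.d. summands distributed as $\xi$, or as $\xi h$ in the second case, Section 2 gives a limit $\mathfrak x$ that is not a function of $\mathfrak z$. Theorem 4.6 excludes this for a universal mapping. □

Three examples on the line mark the limits of Theorem 4.6.

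First, the upper pseudo-derivative may remain multivalued. Let $f(z)=z$ when $z$ is an integer power of $2$, and $f(z)=0$ otherwise. Then $f^+(h)=\{0,h\}$ for all $h>0$. The set $\{2^p\sqrt N:p\in\mathbb Z\}$ has a bounded number of points in any fixed interval $[\eta,1/\eta]$. If $\mathfrak z$ is nondegenerate, the distribution functions in (1.1) converge uniformly, so $P\{f(\mathbf z_N)\ne0\}\to0$. If $\mathfrak z=0$, we use $|f(z)|\le|z|$. In either case (ii) holds with $\varphi=0$.

Second, convergence of $\sqrt Nf(\mathbf z_N)$ alone is not enough. Let $f(z)=(-1)^{\lfloor\log_2|z|\rfloor}z$. Along any sequence on which $\log_2t$ converges modulo $2$, the quotients $\Delta_t$ converge locally uniformly off a closed countable set. Their limit has the form $h\mapsto\pm h$ with a sign depending on $|h|$, and so it preserves symmetric laws. Thus $\sqrt Nf(\mathbf z_N)\to\mathfrak z$ in distribution whenever (1.1) holds. Yet $\Delta_{st}(1)$ has no limit in measure.

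Third, no rate may be prescribed in Lindeberg's condition. Given $\varepsilon_N\to0$, choose a positive continuous function $r$, slowly varying and tending to infinity at $0$, with $\varepsilon_Nr(N^{-1/2})\to0$. Then $\theta(z)=\int_{|z|}^1r(\tau)\,d\tau/\tau$ is a phase for $\xi$ with $k=1$. Consider any real Lindeberg array with variances tending to $1$ and $|\mathbf y_{N1}|\le\varepsilon_N\sqrt N$. In the proof of Theorem 2.3 we have $|\mathbf y_{N1}|/\sqrt m\le\varepsilon_N/\rho\to0$, so the block $Y_1$ is asymptotically standard normal. Hence $z\sin2\pi\theta(z)$ has the random limit (1.4) along all these arrays.

When $Z=\mathbb R$, the proof of Proposition 4.5 for the directions $h=\pm1$ uses only arrays with a standard normal limit. In higher dimensions it uses Gaussian limits carried by lines. We have not determined whether the arrays with a single nondegenerate limit in $\mathbb R^d$, $d\ge2$, already force $\mathfrak x$ to be a function of $\mathfrak z$.
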